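# MARL with General Utilities: Local Maxima Are Dense Even When Agents Do Not Interact

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative multi-agent reinforcement learning (MARL) with general utilities in its most benign instance. Each of $N$ agents runs its own copy of one Markov decision process (MDP), and the team maximizes the average utility of the agents' local occupancy measures. The only link between agents is that their policies observe the global state. We prove that local maxima are nevertheless everywhere. Fix the MDP, any discount factor, and any nondegenerate smooth utility, such as entropy. If deviations are detectable from transitions, then for large $N$ *every* assignment of feasible occupancy measures to the agents, including the worst one, is attained within $\epsilon$ at a strict local maximum (Theorem 4.9). Detectability is also necessary (Theorem 4.11). These maxima attract softmax gradient ascent. In a two-state example, gradient flow reaches a bad one from a policy that ignores the state (Proposition 5.2).

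## 1 Introduction

Policy search maximizes a nonconcave function. Yet a single agent with a tabular policy and a positive initial distribution has no bad stationary points, because its policies correspond to occupancy measures, and these form a polytope. The argument covers the cumulative return and every concave *general utility* of the occupancy measure [2].

Zhang, Bedi, Wang and Koppel [1] brought general utilities to cooperative MARL. In their model, each agent observes the global state, randomizes independently, and has a utility of its *local* occupancy measure. Their decentralized shadow reward actor-critic (DSAC) ascends the average of these utilities. They prove convergence to stationarity, and deduce global optimality if the convexity hypothesis of [2] holds for the joint policy class. Product policies can violate that hypothesis, and bad stationary points are known [3–6]. The known examples, however, are coordination problems, in which rewards or dynamics couple the agents (Table 1).

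We ask: **which local occupancy measures occur at local maxima when there is nothing to coordinate?** With independent dynamics, the feasible tuples of local occupancy measures form a product of polytopes, and the objective is separable on it. For a concave utility, one might expect only the optimal tuples to occur.

In large teams, all tuples occur. The mechanism is collective punishment, familiar from repeated games. If one agent improves its own behavior, the global state reveals this, and many teammates respond by behaving slightly worse. The difficulty is to sustain this with deterministic, memoryless policies in a given noisy MDP, under shadow rewards that themselves depend on the policy.

| Work | Rewards | Dynamics | Suboptimal stationary points |
|---|---|---|---|
| [4] | coupled | matrix game | in examples |
| [5] | local | coupled | in an example |
| [6] | coupled | independent | in an example with local policies |
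| This work | local general utility | independent | dense, for every detectable MDP |

*Table 1: Sources of suboptimality in cooperative policy search. Folk theorems and the origins of our tools are discussed in Appendix A.*

**Contributions.**

- We prove that strict local maxima become dense among feasible local occupancy measures as the team grows, at every fixed discount factor (Theorem 4.9).
- We characterize the dynamics for which this holds by a finite convex-hull condition (Theorem 4.11).
- We show that gradient flow can create a spurious maximum from a state-independent initial policy (Proposition 5.2).

## 2 Problem Formulation

**Local Model.** Fix finite sets $\mathcal X$ of states and $\mathcal U$ of actions, with $|\mathcal U|\ge2$. Fix also a kernel $P(\cdot|x,u)$, an initial law $\xi_0>0$, and $\gamma\in(0,1)$. We write $Ph(x,u)=\sum_{x'}P(x'|x,u)h(x')$.

A *local policy* $\sigma:\mathcal X\to\Delta(\mathcal U)$ has a discounted occupancy measure $\lambda^\sigma$. These measures fill the polytope
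$$\Lambda=\Big\{\lambda\ge0:\ \sum_u\lambda(x',u)=\xi_0(x')+\gamma\sum_{x,u}P(x'|x,u)\lambda(x,u)\ \ \forall x'\Big\}.$$
For a reward $r$, let $V^{\sigma,r}$ be the value of $\sigma$, and let $A^{\sigma,r}=r+\gamma PV^{\sigma,r}-V^{\sigma,r}$ be its advantage. The advantage is linear in $r$ and has mean zero under $\sigma(\cdot|x)$. It satisfies $\|A^{\sigma,r}\|_\infty\le2\|r\|_\infty/(1-\gamma)$.

**Space Decomposition.** The team has $\mathcal S=\mathcal X^N$, $\mathcal A=\mathcal U^N$, initial law $\xi=\xi_0^{\otimes N}$, and kernel $\mathcal P(s'|s,a)=\prod_iP(s_i'|s_i,a_i)$. Two joint actions are *neighbors* if they differ in exactly one coordinate.

**Policy Factorization.** As in [1], the team optimizes over product policies $\pi(a|s)=\prod_i\pi^{(i)}(a_i|s)$. We take them to be tabular, so they form a product of simplices. A deterministic policy is written $s\mapsto\pi(s)=(\pi_i(s))_i$. *Correlated policies* $\Pi:\mathcal S\to\Delta(\mathcal A)$ appear only as an intermediate step.

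**Local Utility.** For a product or correlated policy, set
$$\lambda_i^\pi(x,u)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_i^t=x,\ a_i^t=u),\qquad R_N(\pi)=\frac1N\sum_{i=1}^NF(\lambda_i^\pi).\tag{1}$$
Throughout, $F$ has a Lipschitz gradient on a neighborhood of $\Lambda$. Each $\lambda_i^\pi$ satisfies the equations defining $\Lambda$. Hence the feasible tuples form exactly $\Lambda^N$, and $R_N$ has range $[\min_\Lambda F,\max_\Lambda F]$.

## 3 Elements of a Spurious Maximum

### 3.1 Shadow Rewards and Traps

Following [1], the *shadow reward* of agent $i$ is $r_i^\pi=\nabla F(\lambda_i^\pi)$. Let $V^\pi$ and $Q^\pi$ be the value and Q-function of $\pi$ for the reward $\sum_ir_i^\pi(s_i,a_i)$. Let $\bar Q_i^\pi(s,u)$ be the average of $Q^\pi(s,(u,a_{-i}))$ over the other agents' actions. Let $d^\pi(s)\ge\xi(s)>0$ be the discounted state occupancy. The chain rule and the policy gradient theorem give
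$$\frac{\partial R_N}{\partial\pi^{(i)}(u|s)}=\frac1N\,d^\pi(s)\,\bar Q_i^\pi(s,u).\tag{2}$$
Thus $\pi$ is stationary exactly when each $\pi^{(i)}(\cdot|s)$ is supported on maximizers of $\bar Q_i^\pi(s,\cdot)$.

**Definition 3.1 (Trap).** A deterministic policy $\pi$ is a *trap* if $Q^\pi(s,a')<Q^\pi(s,\pi(s))$ for every $s$ and every neighbor $a'$ of $\pi(s)$.

For linear $F$, traps are the strict Nash equilibria studied in [3], and the following facts are essentially standard.

**Proposition 3.2.**

(i) *Every trap is a strict local maximum of $R_N$. Exact gradient ascent with tabular softmax policies converges to it from every sufficiently close policy, for any positive step sizes with infinite sum.*

(ii) *If $F$ is linear, every strict local maximum is a trap.*

The ascent in (i) is DSAC without sampling, critic or consensus error.

For concave $F$, bad traps require both global observation and a shared objective. If policies see only $s_i$, the problem splits into single-agent problems. If each agent ascends only its own $F(\lambda_i^\pi)$, it faces a single-agent problem on $\mathcal S$. In both cases stationary points are optimal by [2, Sec. 4.1].

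### 3.2 Locks and Payments

Fix target local policies $\sigma_1,\dots,\sigma_N$, and define
$$A_i^\pi=A^{\sigma_i,r_i^\pi},\qquad\Psi^\pi(s)=V^\pi(s)-\sum_iV^{\sigma_i,r_i^\pi}(s_i).$$
Since transitions are independent,
$$Q^\pi(s,a)=\sum_iV^{\sigma_i,r_i^\pi}(s_i)+\sum_iA_i^\pi(s_i,a_i)+\gamma\,\mathcal P\Psi^\pi(s,a).\tag{3}$$
One agent changes the middle term by only $O(1)$. It therefore suffices to make the last term drop by a large constant after any unilateral deviation.

**Definition 3.3.** A joint action $a$ is *$K$-locked by $f:\mathcal S\to\mathbb R$ at $s$* if
$$|\mathcal Pf(s,a)|\le1\quad\text{and}\quad\mathcal Pf(s,a')\le1-K\ \text{ for all neighbors }a'\text{ of }a.$$
A law $\nu$ on $\mathcal A$ is *diffuse at $s$* if $\sum_a\nu(a)\mathcal P(s'|s,a)\le N^{-3}$ for all $s'$. A correlated policy is diffuse if its action law is diffuse at every state.

Suppose $\pi$ plays locked actions and *pays out* $f$, meaning that $\sum_iA_i^\pi(s_i,\pi_i(s))=f(s)+O(1)$. Then (3) gives $\Psi^\pi=f+O(1)$, so $\pi$ is a trap when $K$ is large.

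### 3.3 The Construction

The function $f$ sees only the next state, and is not told which actions were prescribed. We proceed in four stages.

1. We build tests that detect a deviation within a block of agents, given only a short summary of the block's prescribed behavior.
2. A small group of agents writes these summaries into its own next states. The resulting $f$ locks arbitrary actions of the other agents, as well as those of the writers.
3. The other agents pay out $f$ by slightly tilting their targets. A fixed point makes the payments consistent with the shadow rewards they induce.
4. We sample one joint action at each state to obtain a deterministic policy.

## 4 Density of Local Maxima

We first state our conditions on the dynamics and the utility. Let $\mathcal L=\{P(\cdot|x,u)\}_{x,u}$ be the set of transition laws. The *alternatives* to $p\in\mathcal L$ are
$$\mathrm{Alt}(p)=\{P(\cdot|x,u'):\ P(\cdot|x,u)=p\text{ for some }u\ne u'\}.$$

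**Assumption 4.1 (Detectability).** *For every $p\in\mathcal L$, $p\notin\operatorname{conv}\mathrm{Alt}(p)$.*

This holds for deterministic dynamics in which distinct actions at a state have distinct successors. It also holds when all the laws $P(\cdot|x,u)$ are distinct and those at each state are affinely independent. In particular, it holds for almost every kernel with $|\mathcal U|\le|\mathcal X|$.

Call a local policy $\sigma$ *responsive* if $\sigma>0$ and $A^{\sigma,\nabla F(\lambda^\sigma)}(x,\cdot)\not\equiv0$ for every $x$.

**Assumption 4.2 (Nondegeneracy).** *Responsive policies are dense among local policies.*

This says that there is no state whose action is irrelevant to the utility on an open set of policies. Some such condition is needed, since a constant utility has no strict maxima.

**Proposition 4.3.** *Assumption 4.2 holds for almost every linear $F$. Under Assumption 4.1, it holds whenever $F$ is strictly concave in $\lambda$, or is a strictly concave function of the state marginal of $\lambda$.*

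This covers state entropy and the negative KL divergence to a positive prior on states, both considered in [1].

In Lemmas 4.4–4.8, Assumption 4.1 is in force. Implicit constants and thresholds for $N$ depend only on the local model, $F$, and the parameters fixed in each statement. The first lemma supplies the tests.

**Lemma 4.4 (Block test).** *For any $p_1,\dots,p_m\in\mathcal L$ there is a symmetric function $\phi:\mathcal X^m\to\mathbb R$ with mean $0$ under $p_1\otimes\dots\otimes p_m$, and with mean at most $-1$ whenever one $p_i$ is replaced by an element of $\mathrm{Alt}(p_i)$.*

By symmetry, the test needs only the multiset $\tau=\{p_1,\dots,p_m\}$, which we call the block's *type*. We write it as $\phi_\tau$. A type takes $O(\log m)$ bits to describe, so a small fraction of the team can record the types of all blocks.

Under Assumption 4.1, distinct actions at a state have distinct laws. Scaling a generic function, we can therefore fix $h:\mathcal X\to\mathbb R$ such that, for each $x$, the numbers $Ph(x,u)$ differ pairwise by at least $2$. Let $u_{+1}(x)$ and $u_{-1}(x)$ be the maximizing and minimizing actions. Let $\mu(x)$ be the average of the maximum and the minimum.

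Fix an integer $J\ge2$ and disjoint groups $G_1,\dots,G_J\subset[N]$ of size $n=\lfloor N/J\rfloor$. Let $\Omega_j$ be the set of *words* $w\in\{0,\pm1\}^N$ with support $G_j$. For $w\in\Omega_j$ and $b\in\mathcal U^{[N]\setminus G_j}$, let $a(s,b,w)$ be the joint action equal to $u_{w_i}(s_i)$ on $G_j$ and to $b$ elsewhere.

A *request* is a tuple $(s,j,b,W)$ with $W\subset\Omega_j$ such that
$$|W|\ge e^{-\sqrt N}2^n\qquad\text{and}\qquad\sum_iw_i\mu(s_i)\ge0\ \text{ for all }w\in W.$$

**Lemma 4.5 (Writing into the state).** *Fix $J$. There is $c>0$ such that the following holds for large $N$. Take any family of at most $e^{N^2}$ requests and any set of at most $e^{cN}$ messages. Then there is a map $D$ on $\mathcal S$ such that, for each request $(s,j,b,W)$ in the family and each message $M$, some $w\in W$ satisfies*
$$\mathcal P\big(D(s')=(w,M)\,\big|\,s,a\big)\ge1-e^{-cN}$$
*for $a=a(s,b,w)$ and for all its neighbors.*

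The decoder $D$ does not know the previous state $s$. Combining it with the block tests gives one function that locks a rich family of actions.

**Lemma 4.6 (Lock).** *Fix $J$ and $B,K\ge1$. For large $N$ there is $f$ with $\|f\|_\infty\le KN^{2/3}$ and the following property. For all $s$, $j$ and functions $g_1,\dots,g_N:\mathcal U\to[-B,B]$, there is $y\in[-Bn,Bn]$ such that every $b\in\mathcal U^{[N]\setminus G_j}$ admits a law $\nu_b$, diffuse at $s$, whose support consists of joint actions $a$ that*

- *agree with $b$ outside $G_j$,*
- *are $K$-locked by $f$ at $s$, and*
- *satisfy $\big|\sum_{i\in G_j}g_i(a_i)-y\big|\le1$.*

The number $y$ does not depend on $b$. This lets the other agents account for the writers' contribution before the message is known. From now on, set
$$B=\max\Big\{1,\ \tfrac{2}{1-\gamma}\max_\Lambda\|\nabla F\|_\infty\Big\}.$$

**Lemma 4.7 (Consistent payments).** *Fix a finite set $\Sigma$ of responsive policies, $\beta>0$ and $K\ge1$. For large $N$ and any $\sigma_1,\dots,\sigma_N\in\Sigma$, there are $f$ and a diffuse correlated policy $\Pi$ such that:*

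(i) *$\|\lambda_i^\Pi-\lambda^{\sigma_i}\|_1\le\beta/(1-\gamma)^2$ for all $i$;*

(ii) *if $\Pi(a|s)>0$, then $a$ is $K$-locked by $f$ at $s$ and $\big|\sum_iA_i^\Pi(s_i,a_i)-f(s)\big|\le2B+1$.*

For nonlinear $F$, an error $\eta$ in each occupancy measure can shift the payments by order $N\eta$. We must therefore remove the randomness with small *total* error.

**Lemma 4.8 (Purification).** *For large $N$ and every diffuse $\Pi$, there is a deterministic $\pi$ with $\Pi(\pi(s)|s)>0$ for all $s$ and*
$$\sum_{i=1}^N\|\lambda_i^\pi-\lambda_i^\Pi\|_1=O(N^{-1/2}).$$

These steps yield the main result.

**Theorem 4.9 (Density).** *Let Assumptions 4.1 and 4.2 hold. For every $\epsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $(\lambda_1,\dots,\lambda_N)\in\Lambda^N$, there is a trap $\pi$ with*
$$\max_{1\le i\le N}\|\lambda_i^\pi-\lambda_i\|_1\le\epsilon.$$
*Moreover, $Q^\pi(s,a')\le Q^\pi(s,\pi(s))-1$ for every $s$ and every neighbor $a'$ of $\pi(s)$.*

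Taking all targets equal and using the continuity of $F$ gives the following.

**Corollary 4.10 (All utility levels occur).** *Under the same assumptions, the set of values of $R_N$ at strict local maxima converges in Hausdorff distance to $[\min_\Lambda F,\max_\Lambda F]$.*

For example, let many agents maximize state entropy, each on its own toroidal grid. Some attracting local maximum then explores almost as little as any policy can.

This does not contradict the global optimality corollary of [1], which is conditional. It shows that the hypothesis of that corollary fails for tabular product policies even with independent dynamics. It also shows that, uniformly in $N$, local optimality gives no guarantee beyond feasibility.

Next we show that the condition on the dynamics is exact.

**Theorem 4.11 (Necessity).** *Suppose Assumption 4.1 fails. Then there are a linear $F$ satisfying Assumption 4.2, a point $\lambda\in\Lambda$ and $\epsilon>0$ such that, for every $N$, every strict local maximum $\pi$ of $R_N$ has*
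$$\frac1N\sum_i\|\lambda_i^\pi-\lambda\|_1\ge\epsilon.$$

Thus strict local maxima become dense for all nondegenerate utilities **if and only if** the dynamics are detectable.

## 5 A Worked Example

### 5.1 Small Teams

Some lower bound on the team size is needed, by an elementary estimate.

**Proposition 5.1.** *If $F$ is concave and $\gamma N<1$, every stationary point of $R_N$ is globally optimal.*

Just above this threshold, a trap can be written down directly. Let $N\ge3$ be odd. Each agent has a switch $s_i\in\{\pm1\}$, which it can *keep* for free or *flip* at cost $1$. Thus $F(\lambda)=-\sum_x\lambda(x,\text{flip})$, and the optimal utility is $0$.

Put $\chi(s)=\prod_is_i$. Let $\pi^\dagger$ have everyone keep when $\chi=1$ and everyone flip when $\chi=-1$. Following $\pi^\dagger$ always leads to $\chi=1$, while any unilateral deviation leads to $\chi=-1$. A deviation therefore saves at most $1$ and costs $\gamma N$. Hence $\pi^\dagger$ is a trap when $\gamma N>1$.

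### 5.2 Learning Dynamics

One might hope that agents who start by ignoring each other will continue to do so. However, the factor $d^\pi(s)$ in (2) makes them learn faster at frequently visited global states, and this can be enough to create a trap. In this subsection only, we use the initial law $\xi(s)=2^{-N}(1+\zeta\chi(s))$, where $\zeta\in(0,1)$ may be arbitrarily small.

**Proposition 5.2.** *Let $\gamma N>1$. Start tabular softmax gradient flow from the policy in which every agent keeps with probability $\eta$ at every state. For all sufficiently small $\eta>0$, the flow converges to $\pi^\dagger$, whose utility is $-(1-\zeta)/2$.*

## 6 Conclusions

Global observation and a shared objective are enough to make every feasible behavior nearly that of a local maximum in a large team. This happens for all nondegenerate utilities exactly when deviations are detectable. A guarantee of global optimality for policy search must therefore use more than concavity and weak coupling, for instance a restriction on the policy class, the initialization or the update rule.

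Our results concern tabular policies, and the dynamical statements use exact gradients. We have not estimated $N_0$ or the sizes of the basins in Theorem 4.9. Whether density persists in policy classes of polynomial size remains open.

# Appendix

## A Further Context

**Landscapes in MARL.** For cumulative returns, stationary product policies are Nash equilibria, and strict equilibria are locally stable [3]. Equilibria with general utilities are studied in [7]. Price-of-anarchy bounds for independent dynamics appear in [8], with coupled rewards and locally observing policies. The closest negative example we know is in [5]. It has local rewards and uses coupled transitions.

**Folk Theorems.** It is classical that punishment sustains inefficient outcomes, even among players with identical payoffs [9]. Section 3.2 follows the self-generation viewpoint of [10]. The folk theorems of [11, 12] use history-dependent strategies and let the discount factor tend to one. Encoding history in the latest actions, under perfect monitoring, appears in [13].

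Theorem 4.9 instead fixes the discount factor. It uses deterministic stationary policies, with no observation of past actions and no public randomization. Sugaya and Wolitzky [14] show that collective incentives are weak in large noisy games where deviation gains are comparable to the payoff range. Here an agent's direct gain is only of order $1/N$ of that range, so collective incentives suffice.

**Tools.** The separation step in Lemma 4.4 is the usual duality between detectable deviations and incentive schemes [11, 15]. Lemma 4.5 is a variant of coding for arbitrarily varying channels with states known to the sender [16]. We prove it directly because we need constraints on the codewords, using Erdős's random tournament argument [17]. MDPs have also been treated as communication channels, for example in [18]. The rounding in Appendix F is of Shapley–Folkman type.

## B Proofs of Propositions 3.2 and 4.3

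**Proposition 3.2(i).** Let $\pi^*$ be a trap, and write $u^*=\pi_i^*(s)$. By continuity there are $\eta,\Delta>0$ such that, on the set $\mathcal N=\{\pi:\pi^{(i)}(u^*|s)\ge1-\eta\ \ \forall i,s\}$,
$$\bar Q_i^\pi(s,u)\le\min\{V^\pi(s),\bar Q_i^\pi(s,u^*)\}-\Delta\qquad(u\ne u^*).$$
By (2), $R_N$ strictly decreases along every segment that leaves $\pi^*$ within $\mathcal N$. So $\pi^*$ is a strict local maximum.

The derivative with respect to the logit $\theta_i(s,u)$ is
$$N^{-1}d^\pi(s)\,\pi^{(i)}(u|s)\big(\bar Q_i^\pi(s,u)-V^\pi(s)\big).$$
On $\mathcal N$ this is negative for $u\ne u^*$. For $u=u^*$ it is at least $N^{-1}\xi(s)(1-\eta)\Delta\,(1-\pi^{(i)}(u^*|s))$. Hence each $\pi^{(i)}(u^*|s)$ increases, and the iterates remain in $\mathcal N$. If one of these probabilities had a limit below $1$, its logit would diverge while the competing logits decrease, a contradiction.

**Proposition 3.2(ii).** A strict local maximum $\pi$ is stationary. Suppose some $\bar Q_i^\pi(s,\cdot)$ has two maximizers, and move a little mass from one maximizer to another. Then $V^\pi$ also solves the Bellman equation of the new policy, so $R_N$ is unchanged. This contradicts strictness. All maximizers are therefore unique, and $\pi$ is a trap. ∎

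**Proposition 4.3.** Fix $\sigma>0$ and $x$. The rewards $r$ with $A^{\sigma,r}(x,\cdot)\equiv0$ form a subspace. It is proper, because any $r$ supported at $x$ with $\sigma$-mean zero has $A^{\sigma,r}=r$. For $r$ outside these finitely many subspaces, each function $\sigma'\mapsto\sum_uA^{\sigma',r}(x,u)^2$ is rational and not identically zero. These functions are then simultaneously nonzero on a dense set.

Now let $F$ be strictly concave in either sense, and suppose Assumption 4.2 fails. The closed sets $\{\sigma:A^{\sigma,\nabla F(\lambda^\sigma)}(x,\cdot)\equiv0\}$ then cover an open set, so one of them has nonempty interior. By the policy gradient theorem, the utility is constant on a segment $[\sigma,\sigma']$ that moves mass between two actions at the corresponding state $x$.

Every convex combination of $\lambda^\sigma$ and $\lambda^{\sigma'}$ is induced by a policy on this segment. The state marginals of $\lambda^\sigma$ and $\lambda^{\sigma'}$ differ, since otherwise the flow equations would give the two actions the same law. This contradicts strict concavity. ∎

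## C Proof of Lemma 4.4

For $v\in\mathbb R^{\mathcal X}$, let $\ell_v(t)=\sum_xv(x)t_x$. The histogram of independent draws from $p_1,\dots,p_m$ has generating polynomial $G=\prod_i\ell_{p_i}$. Replacing one factor $p$ by $q$ changes this polynomial by $G\ell_{q-p}/\ell_p$.

Symmetric functions are arbitrary functions of the histogram, so their means are arbitrary linear functionals of the generating polynomial. By strict separation, scaling and subtraction of a constant, it suffices to show that
$$0\notin\operatorname{conv}\{G\ell_{q-p}/\ell_p:\ p\in\{p_1,\dots,p_m\},\ q\in\mathrm{Alt}(p)\}.$$

Suppose a convex combination with weights $c_{pq}$ vanishes, and set $v_p=\sum_qc_{pq}(q-p)$. With $p,p'$ ranging over the distinct laws among the $p_i$, we obtain
$$\sum_p\ell_{v_p}\prod_{p'\ne p}\ell_{p'}=0.$$
Distinct probability vectors give non-proportional linear forms. By unique factorization, $\ell_p$ divides $\ell_{v_p}$, so $v_p$ is a multiple of $p$. The coordinates of $v_p$ sum to zero, so $v_p=0$. For any $p$ with $\sum_qc_{pq}>0$, this says that $p\in\operatorname{conv}\mathrm{Alt}(p)$, contrary to Assumption 4.1. ∎

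## D Proof of Lemma 4.5

Let $H=\|h\|_\infty$, write $h(s')=(h(s_i'))_i$, and fix an integer $\ell>64H^2J$. Note that $n\ge N/(2J)$. Choose $c>0$ with $c<1/(16J\ell^2)$ and $c<1/(768JH^2)$.

**Step 1: the codebook.** Let $I$ consist of the triples $\iota=(j,M,k)$, where $j\in[J]$, $M$ is a message, and $1\le k\le\lceil e^{2\sqrt N}\rceil$. Then $|I|\le e^{2cN}$ for large $N$. Draw the words $w^\iota\in\Omega_j$ independently and uniformly. By Hoeffding's inequality,
$$|\langle w^\iota,w^{\iota'}\rangle|\le n/\ell\qquad\text{for all }\iota\ne\iota',\tag{4}$$
except with probability at most $2|I|^2e^{-n/(2\ell^2)}=o(1)$.

For a request $(s,j,b,W)$ and a message $M$, call $\iota=(j,M,k)$ a *candidate* if $w^\iota\in W$. The number of candidates is binomial with mean at least $e^{\sqrt N}$. It is at least $e^{\sqrt N}/2$ except with probability $\exp(-e^{\sqrt N}/8)$. There are at most $e^{N^2+cN}$ request–message pairs. We may therefore fix a codebook that satisfies (4) and has this many candidates for every pair.

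**Step 2: few rivals.** For a candidate $\iota$, let $y^\iota\in[-H,H]^N$ be the mean of $h(s')$ under $\mathcal P(\cdot|s,a(s,b,w^\iota))$. The choice of $h$ and the definition of a request give
$$\langle w^\iota,y^\iota\rangle\ge\sum_iw_i^\iota\mu(s_i)+n\ge n.$$
Call $\iota'\ne\iota$ a *rival* of $\iota$ if $\langle w^{\iota'},y^\iota\rangle\ge n/4$.

Each candidate has fewer than $\ell$ rivals. Indeed, by (4), a sum of $\ell$ codewords with distinct indices has squared norm at most $2\ell n$. If all were rivals, Cauchy–Schwarz would give $\ell n/4\le\sqrt{2\ell n}\,H\sqrt N$. This implies $\ell\le64H^2J$, which is false.

**Step 3: a tournament.** For each unordered pair of indices, decide by an independent fair coin which one *beats* the other.

Fix a request and a message. Join two candidates if either is a rival of the other. Every subgraph of this graph has average degree at most $2\ell$, so the graph is $(2\ell+1)$-colorable. It therefore has an independent set of size at least $e^{\sqrt N}/(4\ell+2)$.

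For candidates in this set, the events "$\iota$ beats all its rivals" involve disjoint sets of coins. Each has probability at least $2^{-\ell}$. The probability that none occurs is at most $\exp\big(-2^{-\ell}e^{\sqrt N}/(4\ell+2)\big)$. By a union bound, we may fix a tournament in which every request–message pair has a candidate that beats all its rivals.

**Step 4: decoding.** Given $s'$, form the list $\{\iota:\langle w^\iota,h(s')\rangle\ge n/2\}$. If a member $\iota=(j,M,k)$ beats all the others, set $D(s')=(w^\iota,M)$. Otherwise set $D(s')=\bot$.

Take a candidate $\iota$ that beats all its rivals, and play $a(s,b,w^\iota)$ or a neighbor. Passing to a neighbor changes the mean of each correlation $\langle w^{\iota'},h(s')\rangle$ by at most $2H<n/8$. By Hoeffding's inequality, all these correlations are within $n/8$ of their means, except with probability at most
$$2|I|e^{-n/(128H^2)}\le e^{-cN}.$$
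Outside this event, the list contains $\iota$ and otherwise only rivals of $\iota$. Hence $D(s')=(w^\iota,M)$. ∎

## E Proof of Lemma 4.6

**Step 1: requests.** Given $s,j,g$, round each value of $g_i$ down to a multiple of $1/N$, and call the result $\tilde g_i$. By sign symmetry, at least half the words in $\Omega_j$ satisfy $\sum_iw_i\mu(s_i)\ge0$. Classify these words by the two numbers
$$z(w)=\sum_{i\in G_j}w_i\,Ph(s_i,u_{w_i}(s_i))\qquad\text{and}\qquad\sum_{i\in G_j}\tilde g_i(u_{w_i}(s_i)).$$
The first is determined by the counts of the pairs $(s_i,w_i)$. It therefore lies in a fixed set $\mathcal Z$ of size at most $(N+1)^{2|\mathcal X|}$. The second takes $O(N^2)$ values.

Let $W(s,j,\tilde g)$ be a largest class. Its density in $\Omega_j$ is $N^{-O(1)}\ge e^{-\sqrt N}$. So the tuples $(s,j,b,W(s,j,\tilde g))$ are requests, and there are only $e^{O(N\log N)}$ of them.

Let $y$ be the value of $\sum_{i\in G_j}g_i(u_{w_i}(s_i))$ at one fixed word of $W(s,j,\tilde g)$. At every other word of that class, this sum is within $n/N\le1$ of $y$.

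**Step 2: messages.** Take $c$ from Lemma 4.5, and fix $m$ with $|\mathcal L|\log(m+1)/m\le c/2$. For each $j$, cut $[N]\setminus G_j$ into consecutive blocks $C_1,C_2,\dots$ of size $m$, the last possibly smaller. The block sizes do not depend on $j$.

A message $M=(z,(\tau_k)_k,t)$ consists of a number $z\in\mathcal Z$, a type for each block, and a tag $t\in[2N^3]$. The number of messages is at most
$$N^{O(1)}(m+1)^{|\mathcal L|\lceil N/m\rceil}\le e^{cN}.$$
Let $D$ be the decoder given by Lemma 4.5.

**Step 3: the function.** Using the blocks complementary to the support of $w$, define
$$Z_{w,M}(s')=\langle w,h(s')\rangle-z+\sum_k\phi_{\tau_k}(s'_{C_k}).$$
If $D(s')=(w,M)$, let $f(s')$ be $K$ times the truncation of $Z_{w,M}(s')$ to $[-N^{2/3},N^{2/3}]$. If $D(s')=\bot$, let $f(s')=0$.

**Step 4: locking.** Fix $s,j,g,b$ and a tag $t$. Let $M$ consist of the common value of $z(w)$ on $W(s,j,\tilde g)$, the true types $\tau_k=\{P(\cdot|s_i,b_i)\}_{i\in C_k}$, and $t$. Let $w\in W(s,j,\tilde g)$ be the word supplied by Lemma 4.5. Put $a^{(t)}=a(s,b,w)$ and $Z=Z_{w,M}$.

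Under $a^{(t)}$ we have $\mathbb EZ=0$. Under any neighbor we have $\mathbb EZ\le-1$. For a deviator outside $G_j$, this is Lemma 4.4. For a deviator $i\in G_j$, it holds because $u_{w_i}(s_i)$ maximizes $w_iPh(s_i,\cdot)$ with a gap of at least $2$.

In all these cases $|\mathbb EZ|=O(1)$, and $Z$ is a constant plus at most $N$ independent terms bounded by $O(1)$. By Hoeffding's inequality and Lemma 4.5, $f=KZ$ except with probability $e^{-\Omega(N^{1/3})}$. Since $|f-KZ|=O(N)$ everywhere, $|\mathbb Ef-K\mathbb EZ|\le1$ for large $N$. Thus $a^{(t)}$ is $K$-locked.

**Step 5: diffuseness.** Let $\nu_b$ be the law of $a^{(t)}$ for a uniform tag $t$. A given $s'$ decodes to at most one tag. For every other tag, $\mathcal P(s'|s,a^{(t)})\le e^{-cN}$. Hence $s'$ has probability at most $\frac1{2N^3}+e^{-cN}\le N^{-3}$. ∎

## F Proof of Lemma 4.7

**Step 1: parameters.** We may decrease $\beta$. By responsiveness and continuity, we can choose $\beta<1$ and $v>0$ such that
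$$\sum_u\sigma(u|x)\,A^{\sigma,\nabla F(\lambda)}(x,u)^2\ge v\tag{5}$$
for all $\sigma\in\Sigma$, all $x$, and all $\lambda\in\Lambda$ with $\|\lambda-\lambda^\sigma\|_1\le\beta/(1-\gamma)^2$. Fix an integer $J\ge(4B^2/v+2)/\beta$, and take $f$ from Lemma 4.6.

Let $\mathcal B$ be the set of $\boldsymbol\lambda\in\Lambda^N$ with $\|\lambda_i-\lambda^{\sigma_i}\|_1\le\beta/(1-\gamma)^2$ for all $i$. Let $\mathcal K$ be the set of diffuse correlated policies that play only $K$-locked actions and whose marginals satisfy
$$\|\Pi_i(\cdot|s)-\sigma_i(\cdot|s_i)\|_1\le\beta\qquad\text{for all }i,s.$$
This set is compact and convex. For $\Pi\in\mathcal K$, induction on $t$ shows that the laws of $(s_i^t,a_i^t)$ under $\Pi$ and under $\sigma_i$ are within $(t+1)\beta$ in $\ell_1$. Hence $\boldsymbol\lambda^\Pi=(\lambda_i^\Pi)_i\in\mathcal B$.

For $\boldsymbol\lambda\in\mathcal B$, let $\Gamma(\boldsymbol\lambda)$ consist of those $\Pi\in\mathcal K$ for which
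$$\Pi(a|s)>0\ \Longrightarrow\ \Big|\sum_iA^{\sigma_i,\nabla F(\lambda_i)}(s_i,a_i)-f(s)\Big|\le2B+1.\tag{6}$$
Steps 2 and 3 show that $\Gamma(\boldsymbol\lambda)$ is nonempty.

**Step 2: tilting.** Fix $s$ and $j$. Put $g_i=A^{\sigma_i,\nabla F(\lambda_i)}(s_i,\cdot)$, and take $y$ from Lemma 4.6. For $i\notin G_j$, define
$$\rho_i(u)=\sigma_i(u|s_i)\big(1+\vartheta g_i(u)\big),\qquad\vartheta=\frac{f(s)-y}{\sum_{i\notin G_j}\sum_u\sigma_i(u|s_i)g_i(u)^2}.$$
By (5), for large $N$,
$$|\vartheta|\le\frac{KN^{2/3}+BN/J}{vN/2}\le\frac{4B}{vJ}.$$
In particular $B|\vartheta|<1$. Since $g_i$ has mean zero under $\sigma_i(\cdot|s_i)$, each $\rho_i$ is a probability vector. Moreover,
$$\|\rho_i-\sigma_i(\cdot|s_i)\|_1\le\frac{4B^2}{vJ},\qquad\sum_{i\notin G_j}\langle\rho_i,g_i\rangle=f(s)-y.\tag{7}$$

**Step 3: rounding.** The equality in (7) is a hyperplane section of the product of simplices. The point $\rho$ is a convex combination of vertices of this section. Each such vertex lies on an edge of the product of simplices, so at most one agent randomizes there.

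Draw a vertex with these weights, and then draw $b$ from it. The resulting law has marginals $\rho_i$, and every $b$ in its support satisfies
$$\Big|\sum_{i\notin G_j}g_i(b_i)-(f(s)-y)\Big|\le2B.$$

Now define $\Pi(\cdot|s)$ by drawing $j$ uniformly, then $b$ as above, and then $a\sim\nu_b$. This law is diffuse, plays only locked actions, and satisfies (6). Agent $i$ belongs to $G_j$ with probability at most $1/J$. Its marginal is therefore within $4B^2/(vJ)+2/J\le\beta$ of $\sigma_i(\cdot|s_i)$. Thus $\Pi\in\Gamma(\boldsymbol\lambda)$, and in particular $\mathcal K\ne\emptyset$.

**Step 4: the fixed point.** The correspondence $\Pi\mapsto\Gamma(\boldsymbol\lambda^\Pi)$ on $\mathcal K$ has nonempty convex values. To see that its graph is closed, note that an action with positive probability in the limit of a sequence has positive probability eventually. The inequality in (6) then passes to the limit by continuity. Kakutani's theorem gives $\Pi\in\Gamma(\boldsymbol\lambda^\Pi)$, and this policy satisfies (i) and (ii). ∎

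## G Proof of Lemma 4.8

Put $\kappa=N^{-3}$. Assumption 4.1 forces $|\mathcal X|\ge2$, so $\max_s\xi(s)\le\kappa$ for large $N$. Draw $\pi(s)\sim\Pi(\cdot|s)$ independently for each $s$. Fix $i,x,u,t$, and let
$$Y=\mathbb P^\pi(s_i^t=x,\ a_i^t=u),\qquad y=\mathbb P^\Pi(s_i^t=x,\ a_i^t=u).$$

Run two trajectories of $\pi$ through time $t$, independently given $\pi$, and reveal $\pi(s)$ only when $s$ is first visited. They can be coupled with two independent trajectories of $\Pi$ so that the two pairs agree unless some state appears twice among the $2t+2$ states of the latter pair.

Given all earlier states, each of those states has a law with atoms at most $\kappa$. A repeat therefore has probability at most $\binom{2t+2}2\kappa\le2(t+1)^2\kappa$. It follows that both $|\mathbb EY-y|$ and $|\mathbb EY^2-y^2|$ are at most $2(t+1)^2\kappa$. Hence
$$\mathbb E(Y-y)^2=(\mathbb EY^2-y^2)-2y(\mathbb EY-y)\le6(t+1)^2\kappa.$$
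Take square roots and sum over $t,x,u,i$ with weights $\gamma^t$. This gives
$$\mathbb E\sum_i\|\lambda_i^\pi-\lambda_i^\Pi\|_1\le\frac{N|\mathcal X||\mathcal U|\sqrt{6\kappa}}{(1-\gamma)^2}=O(N^{-1/2}).$$
Some realization of $\pi$ satisfies this bound. ∎

## H Proof of Theorem 4.9

By Assumption 4.2 and compactness, there is a finite set $\Sigma$ of responsive policies whose occupancy measures form an $\epsilon/3$-net of $\Lambda$. Choose $\sigma_i\in\Sigma$ with $\|\lambda^{\sigma_i}-\lambda_i\|_1\le\epsilon/3$. Set
$$\beta=\frac{\epsilon(1-\gamma)^2}3,\qquad C=\frac{2B+3}{1-\gamma},\qquad K=2+2C+\frac{2B+1}\gamma.$$
None of $\Sigma,\beta,K$ depends on $N$ or on the targets.

Take $f$ and $\Pi$ from Lemma 4.7, and take $\pi$ from Lemma 4.8. For large $N$, the triangle inequality gives $\|\lambda_i^\pi-\lambda_i\|_1\le\epsilon$ for every $i$.

Since $\nabla F$ is Lipschitz and advantages are linear in the reward,
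$$\sum_i\|A_i^\pi-A_i^\Pi\|_\infty=O(N^{-1/2})\le1.$$
So at every $s$, the action $a=\pi(s)$ is $K$-locked and satisfies $\big|\sum_iA_i^\pi(s_i,a_i)-f(s)\big|\le2B+2$.

For this action, $Q^\pi(s,a)=V^\pi(s)$, and (3) becomes
$$(\Psi^\pi-f)(s)=\Big(\sum_iA_i^\pi(s_i,a_i)-f(s)\Big)+\gamma\,\mathcal Pf(s,a)+\gamma\,\mathcal P(\Psi^\pi-f)(s,a).$$
Thus $\|\Psi^\pi-f\|_\infty\le2B+3+\gamma\|\Psi^\pi-f\|_\infty$, which gives $\|\Psi^\pi-f\|_\infty\le C$.

Finally, let $a'$ be a neighbor of $a$. By (3) and Definition 3.3,
$$Q^\pi(s,a')-Q^\pi(s,a)\le2B+\gamma\big[(1-K+C)+(1+C)\big]=-1.$$
Hence $\pi$ is a trap with the stated margin. ∎

## I Proof of Theorem 4.11

**Step 1: the instance.** There are a deterministic local policy $\sigma$, a law $p$, pairs $(x_k,u_k)$ with $u_k\ne\sigma(x_k)$, and convex weights $c_k$ such that
$$P(\cdot|x_k,\sigma(x_k))=p\ \text{ for all }k,\qquad p=\sum_kc_kq_k,\quad\text{where }q_k=P(\cdot|x_k,u_k).$$
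If two actions at some state have the same law, one term suffices. Otherwise, take $p\in\operatorname{conv}\mathrm{Alt}(p)$. Each state then has at most one action with law $p$, and we let $\sigma$ play that action wherever it exists.

The rewards with $r(x,\sigma(x))<r(x,u)$ for all $x$ and all $u\ne\sigma(x)$ form a nonempty open set. By Proposition 4.3, we may choose one for which $F=\langle r,\cdot\rangle$ satisfies Assumption 4.2. Put $\lambda=\lambda^\sigma$.

Let $\pi$ be a strict local maximum. It is a trap by Proposition 3.2(ii). For $s\sim\xi$, define
$$\delta_i=\mathbb P\big(\pi_i(s)\ne\sigma(s_i)\big),\qquad\delta=\frac1N\sum_i\delta_i.$$
Since $\lambda$ vanishes on actions other than those of $\sigma$, we have $\|\lambda_i^\pi-\lambda\|_1\ge\delta_i$. It suffices to bound $\delta$ from below.

**Step 2: obedience reveals information.** Let $\mathbf p(s)=(P(\cdot|s_j,\pi_j(s)))_j$. Define $v_i(x)=\mathbb E\,V^\pi(x,s'_{-i})$, where the $s_j'\sim\mathbf p_j(s)$ are independent. The vector $v_i$ depends on $s$ only through $\mathbf p(s)$.

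Since $\sum_kc_k\langle v_i,p-q_k\rangle=0$, there is a first index $k$ with $\langle v_i,p-q_k\rangle\le0$. Put $x_i^*=x_k$, which is a function of $\mathbf p(s)$. Suppose $s_i=x_i^*$ and $\pi_i(s)=\sigma(s_i)$. Switching to $u_k$ would raise the immediate reward without lowering the continuation value, which is impossible at a trap. Therefore
$$\pi_i(s)=\sigma(s_i)\ \Longrightarrow\ s_i\ne x_i^*.\tag{8}$$

**Step 3: an entropy bound.** Let $L_i=P(\cdot|s_i,\sigma(s_i))$. Let $E_i=\star$ if $\pi_i(s)=\sigma(s_i)$, and $E_i=(s_i,\pi_i(s))$ otherwise. The vectors $L$ and $E$ together determine $\mathbf p(s)$, and hence every $x_i^*$. Put $\alpha=\min_x\xi_0(x)$.

The event $\{L_i=p,\ E_i=\star\}$ has probability at least $\alpha-\delta_i$. On this event, (8) shows that the law of $s_i$ given $(L,E)$ vanishes at $x_i^*$. The law of $s_i$ given $L$ assigns that point mass at least $\alpha$. The relative entropy between the two laws is therefore at least $-\log(1-\alpha)\ge\alpha$. In terms of conditional mutual information,
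$$I(s_i;E\mid L)\ge\alpha(\alpha-\delta_i).$$

The $s_i$ are independent given $L$, so $\sum_iI(s_i;E\mid L)\le I(s;E\mid L)$. The latter is at most the sum of the entropies of the $E_i$. With $h_2$ the binary entropy, concavity yields
$$\alpha(\alpha-\delta)\le h_2(\delta)+\delta\log(|\mathcal X||\mathcal U|).$$
This inequality fails for all $\delta$ below some $\epsilon>0$ that does not depend on $N$. ∎

## J Proofs of Propositions 5.1 and 5.2

**Proposition 5.1.** Let $\pi$ be stationary. In (3), take $\sigma_i$ to be a deterministic optimal policy for the reward $r_i^\pi$. Then $A_i^\pi\le0$, with equality at the actions of $\sigma_i$, and $W=-\Psi^\pi\ge0$. For $a\sim\pi(\cdot|s)$, put
$$e_i(s)=-\mathbb EA_i^\pi(s_i,a_i),\qquad\omega(s)=\gamma\,\mathbb E\,\mathcal PW(s,a).$$
Both are nonnegative, and $W=\sum_ie_i+\omega$.

By stationarity, agent $i$ gains nothing by switching to $\sigma_i(s_i)$. Thus (3) gives $e_i+\omega\le\gamma\|W\|_\infty$. Summing over $i$ yields $W\le\gamma N\|W\|_\infty$, so $W=0$. Hence each $\lambda_i^\pi$ maximizes $\langle\nabla F(\lambda_i^\pi),\cdot\rangle$ on $\Lambda$. By concavity, it maximizes $F$. ∎

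**Proposition 5.2.** The problem and the initial policy are invariant under permuting agents and under negating any two coordinates of the state. Along the flow, all agents therefore keep with a common probability $k_+$ when $\chi=1$ and $k_-$ when $\chi=-1$.

If all agents keep with probability $k$, the parity changes with probability $\alpha(k)=\frac12(1+(1-2k)^N)$. This is decreasing in $k$. Let $d_\pm$ be the total occupancies of the two parity classes, and let $\Delta$ be the value at $\chi=1$ minus the value at $\chi=-1$. Solving the two-state chain gives
$$D=1-\gamma+\gamma\alpha(k_+)+\gamma\alpha(k_-),\qquad\Delta=\frac{N(k_+-k_-)}D,\qquad d_\pm=\frac1D\Big(\frac{1\pm\zeta}2+\frac{\gamma\,\alpha(k_\mp)}{1-\gamma}\Big).$$

At parity $\pm1$, the gain in $\bar Q_i$ from keeping rather than flipping is $1\pm\gamma\Delta(1-2k_\pm)^{N-1}$. Put $\Phi(k)=\int_{1/2}^kt^{-2}(1-t)^{-2}\,dt$, an increasing bijection from $(0,1)$ to $\mathbb R$. After a constant rescaling of time, the softmax flow is
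$$\frac d{dt}\Phi(k_\pm)=d_\pm\big(1\pm\gamma\Delta(1-2k_\pm)^{N-1}\big).\tag{9}$$

When $k_+=k_-$, we have $\Delta=0$ and $d_+>d_-$. Hence $k_+\ge k_-$ at all times. This gives $\Delta\ge0$ and $d_+-d_-\ge\zeta/2$. Since $d_+\le1/(1-\gamma)$, we get $d_-\le(1-\delta)d_+$ with $\delta=\zeta(1-\gamma)/2$.

As $N-1$ is even, (9) shows that $\frac d{dt}\Phi(k_+)\ge d_+\ge\frac12$ and $\frac d{dt}\Phi(k_-)\le d_-$. So $k_+$ increases to $1$, and
$$\Phi(k_-)\le(1-\delta)\Phi(k_+)+\delta\,\Phi(\eta).\tag{10}$$

At $(k_+,k_-)=(1,0)$ we have $\gamma\Delta=\gamma N>1$. Choose $\epsilon>0$ such that $\gamma\Delta(1-2k_-)^{N-1}>1$ on the compact square $[1-\epsilon,1]\times[0,\epsilon]$. For small $\eta$, (10) shows that $k_-<\epsilon$ when $k_+$ reaches $1-\epsilon$. From then on the flow stays in the square, and $\Phi(k_-)$ decreases at a rate bounded away from zero. Thus $(k_+,k_-)\to(1,0)$, which is $\pi^\dagger$.

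Under $\pi^\dagger$, each agent pays once if $\chi(s^0)=-1$ and never otherwise. The utility is therefore $-(1-\zeta)/2$. ∎
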